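# Min–max theorems and exact algorithms for degree-dependent spanning tree problems on cocomparability graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** The Minimum Leaves, Minimum Branch Vertices and Minimum Degree Sum spanning tree problems are shown to be solvable in polynomial time on cocomparability graphs, a class that contains the interval graphs, the permutation graphs and the cographs. For the first two problems we obtain linear-time algorithms and min–max formulas. In particular, the least number of branch vertices of a spanning tree of a connected cocomparability graph equals the largest number of disjoint vertex sets $S$ whose removal leaves at least $|S|+2$ components. The third problem is solved by a dynamic program that accepts any nondecreasing vertex costs vanishing on degrees one and two. These results also hold for trees that only have to reach a given set of terminals. Tractability does not pass from the blocks to the graph: the last two problems become NP-hard when pendant edges are added to a cocomparability graph.

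**Keywords** Spanning tree · Branch vertex · Cocomparability graph · Min–max theorem · Articulation vertex

## 1 Introduction

A spanning tree (ST) problem is degree-dependent when the cost of a tree is determined by the degrees of its vertices. The Minimum Leaves problem (ML) counts the vertices of degree one. The Minimum Branch Vertices problem (MBV) counts the vertices of degree at least three, and the Minimum Degree Sum problem (MDS) adds up their degrees. Each of them contains the Hamiltonian path problem, and they need not have a common optimal tree [2].

Gargano et al. [9] introduced the MBV to locate light-splitting switches for multicasting in optical networks, and Cerulli et al. [3] introduced the MDS. Exact methods for general graphs rely on Integer Programming [17, 22]. The MBV is fixed-parameter tractable in the modular-width [10], and STs with prescribed sets of degrees can be found in polynomial time when the clique-width is bounded [1]. Neither parameter is bounded on interval or permutation graphs. We know of no polynomial algorithm for the MBV or the MDS on either class.

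More is known about the ML, usually in the equivalent form of maximizing the number of internal vertices. Li et al. [16] solved it in polynomial time on interval graphs. Sharma et al. [21] gave linear-time algorithms for cographs, bipartite permutation graphs, block graphs and cactus graphs. We know of no polynomial algorithm for all permutation graphs.

Our starting point is the use of articulation vertices. Melo et al. [19] exploited the fact that a vertex whose removal leaves three or more components is a branch vertex of every ST. Landete, Marín and Sainz-Pardo [15] extended the decomposition to all articulation vertices and to the three problems. Their method leaves the blocks to a solver, and their lower bound for the MBV is not tight: it averages 85.2 against an optimum of 105.5 in their experiments. Two questions arise. When do separators with several vertices account for all the branching that is needed? And does a graph become easy when its blocks are easy?

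This article addresses both questions through cocomparability graphs, which include the interval, permutation and trapezoid graphs and the cographs. Call a vertex set $S$ an *obstruction* if its removal leaves $|S|+1+e(S)$ components with $e(S)\ge1$. The obstructions of size one are the vertices used in [19]. For a connected cocomparability graph with $n$ vertices and $m$ edges, we prove the following.

- The optimal value of the ML is two plus the largest sum of $e(S)$ over a family of disjoint obstructions. An optimal tree is found in $O(n+m)$ time (Theorem 1).
- The optimal value of the MBV is the largest number of disjoint obstructions. An optimal tree is found in $O(n+m)$ time (Theorem 2).
- The MDS is solved with $O(n^4)$ operations. Any sum of nondecreasing vertex costs that vanish on degrees one and two is minimized with $O(n^5)$ operations (Theorem 3).

All three theorems are proved in the multicast setting, where the tree only has to contain a given set of terminals. The second question has a negative answer unless P = NP: the MBV and the MDS are NP-hard on graphs whose blocks are cocomparability graphs (Theorem 4). For the MBV, the hardness is due to the articulation vertices that lie in exactly two blocks, which is the case studied in [15].

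The closest earlier results concern paths. Building on the theory of the bump number [11], Deogun et al. [8] proved that a connected cocomparability graph has a Hamiltonian path if and only if it has no obstruction. Theorems 1 and 2 extend this result from paths to trees. Several of our tools also come from that literature. The greedy step is the one used for path covers by Corneil et al. [5], and a rule for skipping nonterminals in interval graphs appears in [7]. The backward scan in Proposition 2 is modeled on the optimality proof of Coffman and Graham [4]. The passage between walks and trees follows Jackson and Wormald [13], and splitting a path at its extreme vertex is the idea behind the longest path algorithms of [12, 20]. What we add are rules for continuing a blocked path that produce disjoint obstructions, and a recursion that optimizes the number of visits to each vertex.

Section 2 contains the definitions and the vertex order used throughout. The three problems are solved in Sect. 3. Section 4 deals with graphs whose blocks are cocomparability graphs, and Sect. 5 gives the conclusions.

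## 2 Basic concepts

Let $G=(V,E)$ be a simple connected graph, and let $R\subseteq V$ be a set of at least two *terminals*. An *$R$-tree* is a subtree of $G$ that contains $R$. The degree of $v$ in a tree $T$ is denoted by $\delta(v,T)$, and it is zero if $v\notin V(T)$. The three problems over $R$-trees are written ML$(G,R)$, MBV$(G,R)$ and MDS$(G,R)$, and $v^*(\cdot)$ is the optimal value. The ST problems are the case $R=V$.

Write $t^+=\max\{t,0\}$. If a tree $T$ with at least two vertices has $\lambda(T)$ leaves and $\beta(T)$ branch vertices, then

$$\lambda(T)=2+\sum_{v}(\delta(v,T)-2)^+ . \tag{1}$$

Hence its cost in the MDS is $\lambda(T)-2+2\beta(T)$.

For $S\subseteq V$, let $\kappa(S)$ be the number of components of $G-S$ that contain a terminal. The *excess* of $S$ is

$$e(S)=\kappa(S)-|S|-1,$$

and $S$ is an *obstruction* if $e(S)\ge1$.

**Remark 1** Let $T$ be an $R$-tree. The forest $T-S$ has at least $\kappa(S)$ components and at most $1+\sum_{v\in S\cap V(T)}(\delta(v,T)-1)$ components. Therefore

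$$\sum_{v\in S}(\delta(v,T)-2)^+\ \ge\ e(S). \tag{2}$$

In particular, if $S_1,\dots,S_k$ are disjoint obstructions, then $\beta(T)\ge k$ and $\lambda(T)\ge2+\sum_j e(S_j)$.

These bounds are not tight in general. A triangle with a pendant edge at each vertex has no obstruction for $R=V$, yet every ST has a branch vertex.

The graph $G$ is a *cocomparability graph* if there is a strict partial order $\prec$ on $V$ in which two distinct vertices are comparable exactly when they are not adjacent. We write $A\prec B$ if $a\prec b$ for all $a\in A$ and $b\in B$. If nonempty sets satisfy $B_1\prec B_2\prec\dots\prec B_k$, then no edge joins two of them.

A numbering $V=\{1,\dots,n\}$ is *lexicographic* if it has the following two properties.

- **(L1)** If $u\prec v$, then $u<v$.
- **(L2)** If $u<v$, $v\prec w$ and $u\not\prec w$, then there is $w'<w$ with $u\prec w'$ and $v\not\prec w'$.

Such a numbering always exists, by the rule of [4]. Assign the numbers from $n$ down to $1$. Among the unnumbered vertices whose successors under $\prec$ are all numbered, choose one whose set of successors is least. Here the greater of two sets is the one that contains the smallest element of their symmetric difference. Property (L1) is clear. For (L2), consider the moment when $v$ is chosen. If $u$ has an unnumbered successor, take it as $w'$. Otherwise take the smallest element of the symmetric difference of the two successor sets.

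A lexicographic numbering can also be computed from $G$ in $O(n+m)$ time. The algorithms of [14, 18] produce in that time a lexicographic depth-first search order which is a linear extension of a transitive orientation of the complement of $G$. Reverse the order and the orientation. The characterization of these search orders [6] then says that, if $u<v<w$, $uw\in E$ and $vw\notin E$, some $w'$ with $v<w'<w$ is adjacent to $v$ and not to $u$. This implies (L2).

From here to the end of Sect. 3, $G$ is a connected cocomparability graph with a lexicographic numbering. A set $D\subseteq V$ is an *ideal* if $u\prec v\in D$ implies $u\in D$. Every initial segment $\{1,\dots,x\}$ is an ideal.

**Proposition 1** *Let $D$ be an ideal with $\emptyset\ne D\ne V$.*

*(i) If $x\in D$ and $w\notin D$, then either $xw\in E$ or $x\prec w$. In particular, $xw\in E$ if $w<x$.*

*(ii) If $y$ is the smallest neighbor outside $D$ of a vertex $x\in D$, then $D\cup\{y\}$ is an ideal.*

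*(iii) Let $D'\subsetneq D$ be an ideal, let $B=D\setminus D'$ and let $x=\max B$. If $w\notin D$ is smaller than every neighbor of $x$ outside $D$, then $B\prec\{w\}$.*

*(iv) The vertex $\max D$ has a neighbor outside $D$.*

*Proof* Part (i) holds because $w\prec x$ is impossible. For (ii), suppose that $y'\prec y$ and $y'\notin D$. Then $y'<y$, so $y'$ is not a neighbor of $x$. Hence $x\prec y'\prec y$, which contradicts $xy\in E$.

In (iii), $w$ is not a neighbor of $x$, so $x\prec w$. Suppose that the conclusion fails, and let $u$ be the largest vertex of $B$ with $u\not\prec w$. Then $u<x$, and (L2) gives $w'<w$ with $u\prec w'$ and $x\not\prec w'$. We have $w'\notin D'$, since $D'$ is an ideal that does not contain $u$. We also have $w'\notin B$, since otherwise the choice of $u$ would give $u\prec w'\prec w$. Thus $w'\notin D$. By (i), $w'$ is a neighbor of $x$ smaller than $w$, a contradiction.

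If (iv) failed, part (iii) with $D'=\emptyset$ would give $D\prec V\setminus D$, and $G$ would be disconnected. □

## 3 Optimal trees of cocomparability graphs

Each problem has its own subsection. The algorithm for the ML is also the basis of the other two.

### 3.1 Minimum Leaves problem

The algorithm maintains a tree $T$, a vertex $x$ of $T$ called the *head*, and a set $D$ of vertices that have been dealt with. It extends a path greedily. When the path is blocked, it starts again from the largest vertex reached so far.

**Algorithm 1**

1. Let $x$ be the smallest terminal. Set $T=(\{x\},\emptyset)$ and $D=\{1,\dots,x\}$. A *phase* begins.
2. If $R\subseteq D$, return $T$.
3. If $x$ has no neighbor outside $D$, go to Step 4. Otherwise *examine* the smallest such neighbor $y$ and add it to $D$. If $y\in R$ or $y>x$, *keep* $y$: add the edge $xy$ to $T$ and set $x=y$. If not, *discard* $y$. Go to Step 2.
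4. (*Dead end.*) Set $x=\max D$. If no terminal outside $D$ is smaller than $x$, set $D=\{1,\dots,x\}$ and begin a new phase. Go to Step 2.

By Proposition 1(ii), $D$ is always an ideal. The tree contains every terminal of $D$. It also contains $\max D$, because an examined vertex larger than all previous ones is kept. By Proposition 1(iv), a dead end is followed by termination or by the examination of a vertex. Hence the algorithm returns an $R$-tree. A dead end that starts a new phase is counted in the phase that it closes.

**Example 1** Take a path $q_1q_2q_3q_4$ and a vertex $p_i$ adjacent to each $q_i$. Add a vertex $r$ adjacent to these eight vertices, two pendant vertices $a_1,a_2$ at $q_1$, and two pendant vertices $b_1,b_2$ at $q_4$. This is an interval graph, with the lexicographic order

$$a_1,\ a_2,\ p_1,\ q_1,\ p_2,\ q_2,\ p_3,\ q_3,\ p_4,\ r,\ b_1,\ b_2,\ q_4 .$$

For $R=V$, Algorithm 1 builds the paths $a_1q_1a_2$, $\ q_1p_1rp_2q_2q_3p_3$, $\ rp_4q_4b_1$ and $q_4b_2$. There are three dead ends, all in one phase, and five leaves. The set $\{q_1,r,q_3,q_4\}$ has excess three, so the tree is optimal.

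The next result shows that each phase supplies such a certificate.

**Proposition 2** *If a phase contains $d\ge1$ dead ends, then some set $S$ of vertices kept during that phase satisfies $e(S)\ge d$.*

*Proof* Let $D_0$ be the set $D$ at the beginning of the phase. It is an initial segment, it contains a terminal, and the head is $x_0=\max D_0$. Let $v_1,\dots,v_p$ be the vertices examined from then until the last dead end of the phase. Put $D_i=D_0\cup\{v_1,\dots,v_i\}$, and let $x_i$ be the head immediately after $v_i$ is kept or discarded. We say that there is a dead end *at $i$* if Step 4 is entered with $D=D_i$. There is none at $0$, and $v_1$ is kept because $v_1>x_0$.

Suppose that there is a dead end at $i<p$. The phase continues, so some terminal outside $D_i$ is smaller than the new head. By Proposition 1(i), the algorithm then examines the vertices outside $D_i$ in increasing order until it meets a terminal. This proves the following.

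**(A)** The first vertex kept after a dead end at $i<p$ is a terminal. It is kept before any further dead end, and it is smaller than every vertex examined later.

Call an index $i\in\{0,\dots,p\}$ a *break* if there is a dead end at $i$, or if $v_{i+1}$ is kept and is larger than one of $v_{i+2},\dots,v_p$. By (A), the two cases exclude each other. Also by (A), if $i\ge1$ is a break, then $x_i$ is the last kept vertex among $v_1,\dots,v_i$, and it was kept after all the dead ends at indices smaller than $i$.

We scan the phase backwards, starting with the break $i=p$ and with $S=\emptyset$. At a break $i$, let $h$ be the largest index with $1\le h<i$ such that there is a dead end at $h$, or $v_h$ is kept and $v_h>x_i$.

- If there is a dead end at $h$, record the *piece* $B=D_i\setminus D_h$ and continue from $h$.
- If $h$ exists and there is no dead end at $h$, record the same piece, add $v_h$ to $S$, and continue from $h-1$.
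- If $h$ does not exist, record the piece $B=D_i$ and stop.

In all cases $x_i\in B$, and the index from which the scan continues is again a break. We verify three properties of the piece $B$.

First, $x_i=\max B$. The vertices of $B$ kept in this phase are at most $x_i$, by the choice of $h$. Vertices examined consecutively from the same head increase, so a discarded vertex of $B$ is smaller than the next kept vertex of $B$, if there is one. If there is none, it was discarded from the head $x_i$ and is smaller than $x_i$. Finally, every vertex of $D_0$ is at most $x_i$.

Second, $B$ contains a terminal. In the first case this follows from (A), and in the third from $D_0\subseteq B$. In the second case, the first kept vertex of $B$ is smaller than the head $v_h$ from which it was examined, so it is a terminal.

Third, let $B'$ be the piece recorded just before $B$, or $B'=V\setminus D_p$ if $B$ is recorded first. Then $B\prec B'$. Indeed, $B'$ lies outside $D_i$. If there is a dead end at $i$, then $x_i$ has no neighbor outside $D_i$. Otherwise its smallest such neighbor is $v_{i+1}$, which was added to $S$ because it is larger than $\max B'$. In both cases Proposition 1(iii) applies.

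The scan passes through each of the $d-1$ dead ends before $p$, so it records $|S|+d$ pieces. The set $V\setminus D_p$ also contains a terminal, since the algorithm did not stop. These $|S|+d+1$ sets partition $V\setminus S$ and form a chain under $\prec$. Therefore $\kappa(S)\ge|S|+d+1$. □

**Theorem 1** *Let $G$ be a connected cocomparability graph and let $|R|\ge2$. Then*

$$v^*(\mathrm{ML}(G,R))=2+\max\sum_{j}e(S_j),$$

*where the maximum is taken over all families, possibly empty, of disjoint obstructions. Algorithm 1 finds an optimal tree in $O(n+m)$ time.*

*Proof* Let $d$ be the total number of dead ends. A kept vertex becomes the head, and it receives a second edge unless the algorithm first stops or meets a dead end. Counting also the initial vertex, we get $\lambda(T)\le d+2$.

The sets given by Proposition 2 for different phases are disjoint obstructions, and their excesses add up to at least $d$. By Remark 1, both the tree and this family are optimal.

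For the running time, sort all adjacency lists by bucket sort. Since $D$ only grows, the smallest neighbor of each vertex outside $D$ is found with a pointer that only moves forward. The same holds for the smallest terminal outside $D$ and for the initial segments in Step 4. □

### 3.2 Minimum Branch Vertices problem

In the MBV, a vertex that is already a branch vertex can receive further edges at no cost. One change to Algorithm 1 takes full advantage of this.

**Algorithm 2** Run Algorithm 1 with Step 4 replaced by the following.

4. (*Dead end.*) Set $x=\max D$. Add to $T$ the edge $xw$ for every terminal $w\notin D$ with $w<x$. Set $D=\{1,\dots,x\}$, begin a new phase, and go to Step 2.

The new edges exist by Proposition 1(i). As before, the algorithm returns an $R$-tree.

**Example 2** On the graph of Example 1, Algorithm 2 builds $a_1q_1a_2$ and joins $p_1$ to $q_1$. It then builds $q_1q_2p_2rp_3q_3q_4p_4$ and joins $b_1,b_2$ to $q_4$. The tree has two branch vertices, matching the obstructions $\{q_1\}$ and $\{q_4\}$.

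The sets $\{q_1,q_3,r\}$ and $\{q_2,q_4,r\}$ both have excess two. By (1) and (2), every ST with only two branch vertices has at least six leaves. Thus the ML and the MBV need not have a common optimal tree, even on interval graphs.

**Theorem 2** *Let $G$ be a connected cocomparability graph and let $|R|\ge2$. Then $v^*(\mathrm{MBV}(G,R))$ equals the maximum number of pairwise disjoint obstructions. Algorithm 2 finds an optimal tree in $O(n+m)$ time.*

*Proof* Let $d$ be the number of dead ends. A vertex that never becomes the head in Step 4 has degree at most two in $T$. Hence $\beta(T)\le d$.

Every dead end closes a phase. Each phase starts with an initial segment that contains a terminal, with the largest vertex of that segment as the head. It then follows Steps 2 and 3 until its dead end. These are the only facts used in the proof of Proposition 2 for a phase with one dead end. Each of the $d$ closed phases therefore contains an obstruction among its kept vertices. These obstructions are disjoint, and Remark 1 gives the equality. The running time is obtained as in Theorem 1. □

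In particular, on these graphs the linear program that minimizes $\sum_v y_v$, subject to $y\ge0$ and $\sum_{v\in S}y_v\ge1$ for every obstruction $S$, has the same optimal value as the MBV.

### 3.3 Minimum Degree Sum problem

By Example 2, the MDS has to trade leaves against branch vertices. We solve a more general problem. Each vertex $v$ has a cost function with

$$0=f_v(1)=f_v(2)\le f_v(3)\le\dots\le f_v(n)\le\infty, \tag{3}$$

and the cost of an $R$-tree $T$ is $\sum_{v\in V(T)}f_v(\delta(v,T))$. The MDS is the case $f_v(d)=d$ for $d\ge3$. Condition (3) also covers switch costs that depend on the location, and degree bounds of at least two.

The first step is to replace trees by walks. Here a *walk* is a nonempty sequence of vertices in which consecutive entries are adjacent or equal. If $v$ occurs $t_v\ge1$ times, it contributes $f_v(t_v+1)$ to the *cost* of the walk.

**Remark 2** Suppose that a walk contains all the terminals. Join each of its vertices, except the initial one, to the entry that precedes its first occurrence. The result is an $R$-tree with $\delta(v,T)\le t_v+1$, so it costs no more than the walk.

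The converse holds on cocomparability graphs, and the walk can be given a special form.

**Proposition 3** *For every $R$-tree $T$ there is a walk $Q$ that contains all the terminals, costs no more than $T$, and has the following properties.*

*(Q1) The first entry of $Q$ is its smallest entry.*

*(Q2) If $u\prec v$, then every occurrence of $u$ precedes every occurrence of $v$.*

*(Q3) If an entry $x$ is immediately followed by $z$, then every later entry $v$ with $v<z$ satisfies $x\prec v$.*

*Proof* Put $\mu(v)=1+(\delta(v,T)-2)^+$. Form a graph $G'$ by replacing each vertex $v$ by a clique of $\mu(v)$ copies. Copies of distinct vertices are adjacent when the originals are adjacent, and all copies of a terminal are terminals. The order $\prec$ passes to the copies, so $G'$ is a connected cocomparability graph. Number the copies of each vertex consecutively, following the numbering of $G$. This numbering is lexicographic, because the vertices $u$ and $v$ in (L2) cannot be copies of the same vertex.

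Let $S'\subseteq V(G')$, and let $S$ consist of the vertices of $G$ all of whose copies lie in $S'$. Then $G'-S'$ has exactly $\kappa(S)$ components that contain a terminal. By (2),

$$\kappa(S)\le1+\sum_{v\in S}\mu(v)\le1+|S'| .$$

Thus $G'$ has no obstruction. By Proposition 2, Algorithm 1 meets no dead end on $G'$ and returns a path. Let $Q$ be this path with each copy replaced by its original. A vertex $v$ occurs at most $\mu(v)$ times, so by (3) the walk costs no more than $T$.

Property (Q1) follows from Step 1, and (Q2) holds because $D$ is always an ideal. For (Q3), consider the moment when the copy of $z$ is chosen as the smallest neighbor of the head outside $D$. The later copy of $v$ is smaller and is still outside $D$. It is therefore not a neighbor of the head, and Proposition 1(i) gives $x\prec v$. □

The multiplicities $\mu$ of an optimal tree are unknown. However, (Q1)–(Q3) refer to the same numbering whatever $\mu$ is, so one recursion can search over all of them.

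Add a symbol $0$ with $0\prec v$ for all $v\in V$. For $a\prec x$ and $x\le j\le n$, put

$$V(a,x,j)=\{v\in V:\ v\le j,\ a\prec v,\ x\not\prec v\}.$$

If $a=x_{-1}\prec x_0\prec\dots\prec x_t\le j$, the successor sets of these elements are nested. Hence there is a partition

$$V(a,x_t,j)=\bigcup_{i=0}^{t}V(x_{i-1},x_i,j). \tag{4}$$

The algorithm computes a value $F(a,x,j)$ for each such triple $(a,x,j)$. An empty minimum is $\infty$.

**Algorithm 3**

1. For $j=1,\dots,n$ do:

   (a) For $a\prec x<j$, set $P(a,x,0)=F(a,x,j-1)$ if $xj\in E$, and $P(a,x,0)=\infty$ otherwise. Then, for $t=1,\dots,n-2$, set
   $$P(a,x,t)=\min_{a\prec y\prec x}\{P(a,y,t-1)+F(y,x,j-1)\}.$$

   (b) For $a\prec x\le j$, let $F(a,x,j)$ be the least of the following values that apply:

   - (R1) $F(a,x,j-1)$, if $x<j$ and $j\notin R\cap V(a,x,j)$;
   - (R2) $P(a,x,t)+f_j(t+1)$ for $t\ge1$, if $x<j$ and $j\in V(a,x,j)$;
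   - (R3) $P(a,y,t)+f_j(t+2)$ for $t\ge0$ and $a\prec y<j$, if $x=j$ and no terminal $v$ satisfies $y\prec v<j$;
   - (R4) $0$, if $x=j$ and no terminal $v$ satisfies $a\prec v<j$.

2. Return the minimum of $F(0,x,n)$ over the vertices $x$ such that no terminal $v$ satisfies $x\prec v$.

**Theorem 3** *Let $G$ be a connected cocomparability graph, let $|R|\ge2$, and let the costs satisfy (3). Algorithm 3 computes the minimum cost of an $R$-tree with $O(n^5)$ additions and comparisons. If this cost is finite, an optimal tree is obtained within the same bound. For the MDS, $O(n^4)$ operations suffice.*

*Proof* In iteration $j$, the value $P(a,x,t)$ is the minimum of $\sum_{i=0}^tF(x_{i-1},x_i,j-1)$ over the chains

$$a=x_{-1}\prec x_0\prec\dots\prec x_t=x\qquad\text{with } x_0j\in E. \tag{5}$$

*The returned value is at least the optimum.* We show by induction on $j$ that every finite $F(a,x,j)$ is the cost of a walk that lies in $V(a,x,j)$, contains all the terminals of that set, and ends at $x$. This is clear for (R1), and for (R4) with the walk consisting of $j$ alone.

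For a chain (5), let $W_0,\dots,W_t$ be the walks given by the induction hypothesis. By (4), they are disjoint and cover the terminals of $V(a,x_t,j-1)$. Every vertex $v$ of $W_1,\dots,W_t$ is adjacent to $j$, since otherwise $x_0\prec v\prec j$. Hence

$$W_0,\ j,\ W_1,\ j,\ \dots,\ j,\ W_t$$

is a walk in which $j$ occurs $t$ times. It serves for (R2), and the same walk followed by $j$ serves for (R3). This completes the induction. A finite value in Step 2 is therefore the cost of a walk through all the terminals, and Remark 2 turns that walk into a tree.

*The returned value is at most the optimum.* Apply Proposition 3 to an optimal tree. A *$j$-run* is a maximal nonempty segment of $Q$ whose entries are at most $j$. Let the $j$-runs end at $y_1,y_2,\dots$, in this order, and put $y_0=0$.

By (Q3), every entry $v\le j$ after the $i$th run satisfies $y_i\prec v$. By (Q2), no entry in or before that run does. Thus $y_0\prec y_1\prec\cdots$, and the $i$th run lies in $V(y_{i-1},y_i,j)$. These sets are disjoint, so all occurrences of a vertex $v\le j$ lie in a single run. Moreover, a $j$-run that ends at $j$ is the last one.

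We prove by induction on $j$ that $F(y_{i-1},y_i,j)$ is at most the cost of the $i$th run. There is nothing to prove for $j=0$. Let $K$ be a $j$-run that ends at $x$. Let $a$ be the end of the preceding $j$-run, or $0$ if there is none. Since $a\ne j$, it is also the end of the last $(j-1)$-run before $K$, or $0$ if there is none.

If $K$ does not contain $j$, it is a $(j-1)$-run. Either $j$ is not a terminal, or it lies in another run and hence outside $V(a,x,j)$. So (R1) applies and gives the bound.

If $K$ contains only $j$, then no entry smaller than $j$ occurs after the preceding run, or anywhere if $a=0$. By (Q2), there is no terminal $v$ with $a\prec v<j$, and (R4) applies.

In the remaining case, $K$ contains $j$ and a smaller entry $v$. Then $K$ does not begin with $j$. If $K$ is at the start of $Q$, this is (Q1). Otherwise, (Q3) applied to the entry $z>j$ before $K$ would give $z\prec v$, contrary to (L1). Let the $(j-1)$-runs inside $K$ end at $x_0,\dots,x_t$. The first of them is followed by $j$, so $x_0j\in E$. Their ends form a chain as in (5), and by induction $P(a,x_t,t)$ is at most their total cost.

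- If $K$ ends at $x_t$, then $t\ge1$ and $j$ occurs at least $t$ times. Rule (R2) gives the bound.
- If $K$ ends at $j$, then $j$ occurs at least $t+1$ times. No entry smaller than $j$ follows the run ending at $x_t$, so by (Q2) no terminal $v$ satisfies $x_t\prec v<j$. Rule (R3) gives the bound.

This completes the induction. The only $n$-run is $Q$, and by (Q2) its last entry is eligible in Step 2. The returned value is therefore at most the cost of $Q$.

There are $O(n^3)$ values $P(a,x,t)$ in each iteration, and each takes $O(n)$ operations. An optimal walk, and then an optimal tree, is recovered by storing the minimizers. For the MDS, the terms $f_j(t+1)$ and $f_j(t+2)$ equal $t+1$ and $t+2$ when $t\ge2$. It is then enough to store $P(a,x,0)$, $P(a,x,1)$ and $\min_{t\ge2}\{P(a,x,t)+t\}$. Computing them in increasing order of $x$ takes $O(n^3)$ operations per iteration. □

**Remark 3** For $R=V$, subtracting the same affine function from all the costs changes the objective by a constant. Theorem 3 therefore minimizes $\sum_v f(\delta(v,T))$ over the STs of a cocomparability graph whenever $f(d+1)-f(d)\ge f(2)-f(1)$ for all $d$. This includes every convex function $f$.

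## 4 From the blocks to the graph

In this section $R=V$, and only the blocks of $G$ are assumed to be cocomparability graphs. Bridges count as blocks. The STs of $G$ are exactly the unions of one ST of each block.

**Proposition 4** *The MBV is solvable in polynomial time on connected graphs whose blocks are cocomparability graphs and whose articulation vertices each lie in at least three blocks.*

*Proof* Every articulation vertex is a branch vertex of every ST, so the blocks can be solved independently, as in [19]. Apply Theorem 3 to each block, with $f_v=0$ at the articulation vertices and $f_v(d)=1$ for $d\ge3$ at the other vertices. □

An articulation vertex that lies in exactly two blocks can make degree two in a block more expensive than degree one. This violates (3), and it is enough to make the problem hard.

**Theorem 4** *The MBV and the MDS are NP-hard on graphs obtained from a connected cocomparability graph by attaching at most two pendant edges to each vertex. In particular, they are NP-hard on graphs whose blocks are cocomparability graphs.*

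*Proof* Take a formula in conjunctive normal form with variables $\xi_1,\dots,\xi_p$. We build a graph $H$ from a sequence of disjoint cliques, called *layers*,

$$L_1,\ M_1,\ L_2,\ M_2,\ \dots,\ M_{2p-1},\ L_{2p}.$$

Its vertices are *ordinary* vertices, *marked* vertices and *hubs*.

- The layer $L_i$ contains a marked vertex $g_i$ and a marked vertex $\ell_{i,c}$ for each clause $c$. If $1<i<2p$, it also contains an ordinary vertex $q_i$.
- The layer $M_i$ contains a hub $h_i$ and an ordinary vertex $m_{i,c}$ for each clause $c$. If $i=2k-1$, it also contains two marked vertices, the *literals* $\xi_k$ and $\bar\xi_k$.

The edges between layers are the following.

- The vertex $q_i$ is adjacent to $h_{i-1}$ and $h_i$.
- The vertex $m_{i,c}$ is adjacent to $\ell_{i,c}$ and $\ell_{i+1,c}$.
- Both literals of variable $k$ are adjacent to $g_{2k-1}$ and $g_{2k}$.
- A literal of variable $k$ is adjacent to $\ell_{2k-1,c}$ if it occurs in $c$.

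Direct each nonadjacent pair from the earlier layer to the later one. This relation is transitive, because edges never skip a layer. Hence $H$ is a connected cocomparability graph. Obtain $G$ by attaching one pendant edge to each marked vertex and two to each hub. Let $\pi$ be the number of pendant vertices added.

Suppose that the formula is satisfiable, and fix a satisfying assignment. Take all the pendant edges and the path $h_1q_2h_2\cdots q_{2p-1}h_{2p-1}$. Join $h_i$ to every other vertex of $M_i$, and join $g_{2k-1}$ and $g_{2k}$ to the true literal of variable $k$. For each clause $c$, choose a true literal in it, say of variable $k$, and join $\ell_{2k-1,c}$ to that literal. Finally, join $\ell_{i,c}$ to $m_{i,c}$ for $i<2k-1$, and to $m_{i-1,c}$ for $i>2k-1$.

The result is an ST whose only leaves are the $\pi$ pendant vertices. Its branch vertices are the $2p-1$ hubs and the $p$ true literals.

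Conversely, let $T$ be an ST of $G$ with at most $3p-1$ branch vertices, and let $T'$ be its restriction to $H$. Every hub is a branch vertex. Call the other branch vertices *paid*; there are at most $p$ of them. A marked vertex that is not paid is a leaf of $T'$.

Suppose that a layer $L_i$ has no paid vertex. We claim that its marked vertices are attached in $T'$ to vertices outside $L_i$. They are leaves, so they are not attached to each other. If $q_i$ exists, the path of $T'$ from $h_{i-1}$ to $h_i$ must cross $L_i$ at $q_i$. This path uses both tree edges at $q_i$, so no marked vertex of $L_i$ is attached to it. The claim follows. In particular, $g_i$ is attached to a literal, which is then not a leaf of $T'$ and is paid.

Thus each of the $p$ disjoint sets $L_{2k-1}\cup L_{2k}\cup\{\xi_k,\bar\xi_k\}$ contains a paid vertex. Each contains exactly one, and there are no others. One of the two layers in the set has no paid vertex, so the paid vertex is a literal. Declare the paid literals true.

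Consider a clause $c$. By the claim, each of the $2p$ leaves $\ell_{i,c}$ is attached in $T'$ to a literal of $c$ or to one of the $2p-1$ vertices $m_{i,c}$. The latter have degree at most two, and $T'$ has more than three vertices, so each of them is adjacent to at most one leaf. Some $\ell_{i,c}$ is therefore attached to a literal of $c$. That literal is paid, so the clause is satisfied.

Hence $v^*(\mathrm{MBV}(G,V))\le3p-1$ if and only if the formula is satisfiable. Every ST has at least $\pi$ leaves, and the tree built above has exactly $\pi$. By (1), the condition $v^*(\mathrm{MDS}(G,V))\le\pi-2+2(3p-1)$ is also equivalent to satisfiability. □

The pendant edges can be replaced by cost functions on $H$. It follows that, unless P = NP, Theorem 3 cannot be extended to all nondecreasing costs, even with values in $\{0,1\}$.

## 5 Conclusions

On cocomparability graphs, disjoint separators determine the optimal values of the Minimum Leaves and Minimum Branch Vertices problems. Two linear-time algorithms, which differ in a single step, attain these values. The Minimum Degree Sum problem, and every objective satisfying (3), is solved in polynomial time by optimizing over walks.

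When only the blocks are cocomparability graphs, the MBV remains polynomial if no articulation vertex lies in exactly two blocks, and it is NP-hard without this restriction. The modified block problems of [15] can therefore be harder than the original problem on the same blocks. The ML on such graphs contains the Hamiltonian path problem with two prescribed ends and has not been treated here.

Inequality (2) is valid on every graph. Whether the obstructions with more than one vertex strengthen the Integer Programming bounds on the usual benchmark instances remains to be tested.
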